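# Asynchronous Byzantine Agreement against an Omniscient Adaptive Adversary in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn without a trusted server need Byzantine agreement to adopt one common model. We determine the latency of this task, up to logarithmic factors, when the network is asynchronous and the adversary sees every local state and corrupts agents adaptively. For $K$ agents and $f=\Theta(K)$ faults, the known lower bound is $\Omega(K)$. The known upper bounds are $\tilde O(K^{2.5})$ for $f<K/400$, $\tilde O(K^4)$ for $f\le(1/3-\epsilon)K$, and $\tilde O(K^{12})$ for $f<K/3$. We first give an almost surely terminating protocol with expected latency $O(K\log^2K)$ for $f\le(1/3-\epsilon)K$. We then obtain the same latency, with probability $1-2^{-K}$, at the optimal resilience $f<K/3$. Neither protocol ever violates agreement or validity, and both use polynomial communication and computation.

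## 1 Introduction

In decentralized learning, a group of agents trains one model although any of them may be faulty. Jordan, Grötschla, Fan and Wattenhofer [1] study this problem for policy gradient methods under an omniscient adversary. Their algorithm uses synchronous rounds and common random samples, and it keeps the agents' parameters close without making them equal. A trusted server does more: it hands everyone the *same* policy, however messages are delayed. What does it cost to replace this server when there are no secrets, clocks or shared coins?

This is Byzantine agreement in the asynchronous full-information model, studied since Ben-Or [2] and Bracha [3]. For three decades only exponential latency was known for linearly many faults. The polynomial protocols found since [4–6] repeatedly flip a collective coin and identify cheaters statistically. They use at least linearly many coins, each taking at least linear time. We show that near-linear time suffices for the entire protocol.

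**Our contributions** are as follows.

- As a first step, we give FastBA, which tolerates $f\le(1/3-\epsilon)K$ faults with expected latency $O(K\log^2K)$. This is optimal up to the factor $\log^2K$.
- Our main protocol, OptBA, attains this latency for every $f<K/3$, compared with $\tilde O(K^{12})$ in [6]. Unlike the protocol of [6], it may fail to terminate, with probability at most $2^{-K}$.
- Technically, heavy-tailed vote sizes reduce the amortized time per coin to $O(\log K)$, and an online learner limits the adversary to spoiling $O(K\log K)$ coins. A convexity argument then removes the slack $\epsilon$.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 present the two protocols, and Section 6 applies them to policy learning. Remaining proofs are in the appendix.

## 2 Background & Related work

**Full-information agreement.** The table lists the latency bounds against an adaptive adversary, for constant $\epsilon>0$.

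| Protocol | Faults | Latency | Local computation |
|---|---|---|---|
| Bracha [3] | $f<K/3$ | $2^{\Theta(K)}$ | polynomial per message |
| King, Saia [4] | $f<K/400$ | $\tilde O(K^{2.5})$ | exponential |
| King, Saia [4] | $f\lesssim10^{-9}K$ | $O(K^3)$ | polynomial |
| Huang, Pettie, Zhu [6] | $f\le(1/3-\epsilon)K$ | $\tilde O(K^4)$ | polynomial |
| Huang, Pettie, Zhu [6] | $f<K/3$ | $\tilde O(K^{12})$ | polynomial |
| **Theorem 1** | $f\le(1/3-\epsilon)K$ | $O(K\log^2K)$ | polynomial |
| **Theorem 2** | $f<K/3$ | $O(K\log^2K)$ w.p. $1-2^{-K}$ | polynomial |

For $f=\Theta(K)$, the results of Aspnes [7] and of Attiya and Censor [8] give latency lower bounds $\tilde\Omega(K)$ and $\Omega(K)$; see [6, §2]. Faster protocols exist with private channels [9], or with static corruption and some probability of error [10]. Efron [11] recently nearly settled the synchronous round complexity.

**Ideas we build on.** Statistical fraud detection and acknowledged streams of votes come from King and Saia [4]. Fractional trust, correlation tests, and forcing the adversary to hold a sum near zero come from Huang, Pettie and Zhu [5, 6]. These are the closest earlier works.

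Unequal vote sizes appear in the shared coin of Aspnes and Waarts [12], and random rounding of approximately agreed values in [13]. Our learner is a form of matrix multiplicative weights [14, 15]. Its domain is the moment relaxation of an inlier set, familiar from robust statistics [16]. As in [1, 17], approximate agreement keeps the learners' states close.

## 3 Setup and Assumptions

### 3.1 Distributed Computing Setup

There are $K$ agents with authenticated point-to-point channels and local random coins. The adversary is computationally unbounded and sees all messages, states and past coin flips. It schedules deliveries and may corrupt agents at any time, up to $f$ in total. (In [1], the faulty set may instead change in every iteration.) Agents that are never corrupted are *honest*. Messages between them are eventually delivered.

Each agent has an input in $\{-1,1\}$. *Agreement* means that honest decisions are equal. *Validity* means that a decision is the input of an honest agent.

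We use the standard asynchronous time measure, as in [6]. Messages between honest agents take at most one time unit, local computation is instantaneous, and agents have no clocks. *Latency* is the time from the last honest start to the last honest decision.

We assume that $f\ge1$ and that $K$ is large. For bounded $K$, Bracha's protocol suffices.

### 3.2 Primitives

We use two deterministic primitives, both valid for $f<K/3$ with polynomial cost. Agents buffer the messages of an instance until they enter it, and keep relaying afterwards. Time bounds apply once all honest agents have entered.

**Reliable broadcast [3].** For each sender and tag, honest agents deliver at most one value, and it is the same value for all of them. If the sender is honest, it is the value sent. Once one honest agent delivers, all do within 2 time units.

We let an agent send Bracha's *echo* message only if it *endorses* the sender. This preserves the properties above. Delivery then requires at least one honest endorsement. A broadcast by an honest sender whom all honest agents endorse is delivered within 3 time units.

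**Approx-Agree [18].** On inputs in $[-R,R]$, honest outputs differ by at most $\nu$. Each lies between the smallest and largest honest input submitted so far. The latency is $O(\log(R/\nu))$. We apply this to vectors and matrices entry by entry, in parallel.

### 3.3 Fixing the Honest Set

For a set $\mathcal H$ of $K-f$ agents, an *$\mathcal H$-static* adversary controls the complement of $\mathcal H$ from the start. The following union bound is folklore.

**Lemma 1.** *Suppose that for each $\mathcal H$, an event $\mathrm{Bad}(\mathcal H)$ has probability at most $p$ against every $\mathcal H$-static adversary. Against an adaptive adversary, the probability that $\mathrm{Bad}(\mathcal H)$ occurs for some set $\mathcal H$ of $K-f$ honest agents is at most $2^Kp$.*

*Proof.* An $\mathcal H$-static adversary can simulate the adaptive one until the latter corrupts a member of $\mathcal H$. If that never happens, the executions coincide. Sum over $\mathcal H$. ∎

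Any two honest agents lie in a common such set. From now on we fix $\mathcal H$, and "honest" means "in $\mathcal H$".

## 4 Near-linear latency with near-optimal resilience

### 4.1 Method

In each iteration, the agents approximately agree on a number $z$, add a weighted sum of random votes, and take the sign. To keep them divided, the adversary must cancel $z$ almost exactly. A learner turns each cancellation into evidence about who is honest.

**Parameters.** Let $\gamma\in(0,1/100]$ be a constant. Appendix B chooses a large constant $B\ge2$ and a small constant $\delta>0$, both depending only on $\gamma$. Set
$$\eta=\frac{\gamma}{24B},\qquad M=\Big\lceil\frac{32K\ln(K+1)}{\gamma\eta}\Big\rceil,\qquad h=1+\ln K.$$
Approx-Agree uses precision $\nu=K^{-c}$ for a large constant $c$.

**Trust.** The learner works with symmetric matrices indexed by $\{0,\dots,K\}$:
$$\mathcal W=\Big\{W\succeq0:\ W_{00}=1,\ \ W_{ii}=W_{0i}=:w_i\ (i\ge1),\ \ \sum_{i\ge1}w_i=K-f\Big\}.$$
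The number $w_i\in[0,1]$ is the trust in agent $i$. The truth is $W^*=gg^\top\in\mathcal W$, where $g=(1,\mathbf 1_{\mathcal H})$.

**Voting.** Each agent draws a rank $\rho\in[K]$. It casts at most $m(\rho)$ votes of size $\sigma(\rho)$, where
$$\sigma(\rho)=\frac{\delta}{\rho\min\{\rho,h\}},\qquad m(\rho)=\lceil\sigma(\rho)^{-2}\rceil .$$
Since $\sum_{\rho\le K}\sigma(\rho)\le3\delta$, hiding one vote per honest agent typically has little effect. Yet a few agents of small rank can finish the vote quickly. Messages from honest agents can be delayed by only one time unit, so a slow vote requires the trusted agents of small rank to be faulty. As ranks are drawn afresh, this cannot happen often.

> **Algorithm 1: Vote$(w)$**, with steps 1–3 running concurrently
>
> 1. Draw $\rho$ uniformly from $[K]$. For $k=1,\dots,m(\rho)$, until closed: draw a uniform sign $\xi_k$, reliably broadcast the vote $(\rho,\xi_k)$ with tag $k$, and wait for $K-f$ acknowledgments of it.
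> 2. Endorse agent $i$ iff $w_i\ge\frac12+2\gamma$. Accept delivered votes one at a time. Accept those of $i$ in order, provided they carry the same rank $\rho_i$, up to $m(\rho_i)$ of them. Maintain their number $k_i$, the value $y_i=\sigma(\rho_i)\cdot(\text{sum of their signs})$, and the *energy* $s_i=k_i\sigma(\rho_i)^2$.
> 3. After accepting a vote, acknowledge it if $\sum_is_i<1$. Otherwise *close*, but keep accepting votes.
> 4. After closing, do the following twice. Report the current vector $(k_i)_i$ to everyone. Wait until $K-f$ reports of this exchange are entrywise at most one's own current vector.
> 5. Return $(y,s)$.

**The loss.** Given $W,z,y,s$, put $\kappa=(1+z^2)^{-1/2}$ and $x_0=\kappa z$. For $i,j\ge1$, put
$$x_i=\kappa y_i,\quad e_i=\kappa^2s_i,\quad \Gamma_{ij}=W_{ij}-w_iw_j,\quad P_{ij}=\frac{x_ix_j\Gamma_{ij}}{w_iw_j},\quad \beta_i=\frac{2w_i-1-\gamma}{w_i}.$$
Terms involving an agent with $y_i=s_i=0$ are zero, as are row and column $0$ of $P$. Define
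$$L=(1+\gamma)P-xx^\top+\operatorname{diag}\big(x_0^2,\ (\gamma x_i^2+\beta_ie_i)_{i\ge1}\big),$$
$$N=\|x\|^2+\sum_ie_i,\qquad\theta=\frac{B}{\max\{B,N\}},\qquad \ell(W,z,y,s)=\theta\Big(L-\frac{\gamma N}{16}\operatorname{diag}(1,0,\dots,0)\Big).$$
Fair votes make $\langle W^*,L\rangle$ zero on average, while cancellation makes $\langle W,L\rangle$ positive.

The next routine takes a convex function $\varphi$ that restricts the learner's domain.

> **Algorithm 2: Block$(v,\varphi)$**
>
> Set $\Lambda=0$. For $t=1,\dots,M$:
>
> 1. $(z,\Lambda)\leftarrow$ Approx-Agree$(K^3v,\Lambda)$.
> 2. If $|z|=K^3$, decide $\operatorname{sign}(z)$ and continue.
> 3. $W\leftarrow\arg\min_{W\in\mathcal W}\ \eta\langle\Lambda,W\rangle+\operatorname{tr}(W\ln W)+K^4\max\{\varphi(W),0\}$.
> 4. $(y,s)\leftarrow$ Approx-Agree$($Vote$(w))$.
> 5. $v\leftarrow\operatorname{sign}(z+\langle w,y\rangle)$ and $\Lambda\leftarrow\Lambda+\ell(W,z,y,s)$.
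>
> Return $(v,\Lambda)$.

Here $\operatorname{sign}(0)=1$. **FastBA** starts with $v$ equal to the input and repeats Block$(v,0)$, using $\gamma=\min\{\epsilon/3,1/100\}$.

### 4.2 Correctness and Latency

**Theorem 1.** *Fix $\epsilon>0$ and let $f\le(1/3-\epsilon)K$. FastBA always satisfies agreement and validity, and it terminates with probability one. Its latency is $O(K\log^2K)$, both in expectation and with probability at least $1-2^{-K}$. Its expected communication and computation are polynomial in $K$.*

Agents hold slightly different values, so we analyze *reference values*. In iteration $t$, let $(z_t,\Lambda_t)$ and $(y_t,s_t)$ be the first honest outputs of lines 1 and 4. Compute $W_t$ and $\ell_t$ exactly from these. The block's reference output is $\hat\Lambda=\Lambda_M+\ell_M$. If $\varphi$ is built from the previous block's output, its reference version uses that block's $\hat\Lambda$.

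By Lemma 7, local values are within $\omega:=K^{-10}$ of the reference values. Call iteration $t$ *blocked* if $|z_t+\langle w_t,y_t\rangle|\le\omega$. After an unblocked iteration, all honest agents hold the same $v$, and they decide in line 2 of the next iteration.

**Definition.** A matrix $W\in\mathcal W$ is *live* if at least $\gamma K$ honest agents have $w_i\ge\frac12+3\gamma$.

**Proposition 1.** *Condition on the history before a block. Suppose that some $W\in\mathcal W$ has $\varphi(W)\le0$, and that every $W\in\mathcal W$ with $\varphi(W)\le1$ is live. Then:*

*(a) The block always ends within time $O(K^2\log^3K)$. With probability at least $1-e^{-5K}$, it ends within time $O(K\log^2K)$.*

*(b) If all its iterations are blocked, then $\langle\hat\Lambda,W\rangle>1$ for every $W\in\mathcal W$ with $\varphi(W)\le0$.*

*(c) With probability at least $1-e^{-5K}$, we have $\langle\hat\Lambda,W^*\rangle<0$.*

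For $\varphi=0$, parts (b) and (c) force an unblocked iteration. We prove the proposition in Appendix B. Here we give the inequality behind part (b).

**Lemma 2.** *Let $W\in\mathcal W$, $s\ge0$ and $\sum_is_i\ge1$. Suppose $y_i=s_i=0$ whenever $w_i<\frac12+\gamma$. Then $N\ge1$ and $\|L\|\le2N$ in operator norm. If also $|z+\langle w,y\rangle|\le\omega$, then*
$$\langle W,L\rangle\ge\frac{\gamma N}4\qquad\text{and}\qquad\langle W,L^2\rangle\le\frac{12N}{\gamma}\langle W,L\rangle .$$

*Proof.* First, $N\ge\kappa^2(z^2+\sum_is_i)\ge1$. The matrix $\Gamma$ is a Schur complement of $W$, so $\Gamma\succeq0$ and $P\succeq0$. When $w_i\ge\frac12+\gamma$, we have
$$P_{ii}=x_i^2(1-w_i)/w_i\le x_i^2,\qquad 0\le\beta_i\le1,\qquad w_i\beta_i\ge\gamma.$$
Thus $L^+:=L+xx^\top$ is positive semidefinite with trace at most $2N$. As $\|xx^\top\|\le N$, we get $\|L\|\le2N$.

Let $\pi=\kappa(z+\langle w,y\rangle)$, so that $\pi^2\le\omega^2\le\gamma N/4$. With sums over $i,j\ge1$,
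$$\langle W,xx^\top\rangle=\pi^2+\sum x_ix_j\Gamma_{ij},\qquad \langle W,P\rangle=\sum x_ix_j\Gamma_{ij}+\sum\frac{x_i}{w_i}\frac{x_j}{w_j}\Gamma_{ij}^2 .$$
The last sum is nonnegative by the Schur product theorem. Hence $\langle W,xx^\top\rangle\le\pi^2+\langle W,P\rangle$. The diagonal term of $L$ contributes at least $\gamma N/2$ to $\langle W,L\rangle$, so
$$\langle W,L\rangle\ge\gamma\langle W,P\rangle-\pi^2+\frac{\gamma N}2\ge\gamma\langle W,P\rangle+\frac{\gamma N}4 .$$
Finally, $L^2\preceq2(L^+)^2+2(xx^\top)^2\preceq4N(L+2xx^\top)$, and
$$\langle W,L+2xx^\top\rangle\le\langle W,L\rangle+2\pi^2+2\langle W,P\rangle\le\Big(3+\frac2\gamma\Big)\langle W,L\rangle\le\frac3\gamma\langle W,L\rangle.\qquad∎$$

*Remark.* Our bounds concern latency. An adversary that delivers some messages much faster than others can make agents cast polynomially many votes within one time unit.

## 5 Near-linear latency with optimal resilience

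### 5.1 Method

For $K=3f+1$, the learner may reach a matrix that is not live. It may trust the faulty agents fully and give each honest agent trust barely above $1/2$. If the faulty agents then fall silent, the vote never ends.

We therefore run a first block in which trust must stay nearly uniform. This domain may exclude $W^*$, so the adversary may block every iteration. In doing so, however, it produces a hyperplane separating $W^*$ from the domain. We show that every matrix on the side of $W^*$ is live, and we run the second block there.

Set $\gamma=1/100$ and $\varphi_0(W)=\sum_{i\ge1}(\tfrac23-w_i)_+-3\gamma K$.

> **Algorithm 3: OptBA.** Start with $v$ equal to the input, and repeat:
>
> 1. $(v,\Lambda')\leftarrow$ Block$(v,\varphi_0)$.
> 2. $(v,\cdot)\leftarrow$ Block$(v,\ W\mapsto\langle\Lambda',W\rangle)$.

### 5.2 Correctness and Latency

**Theorem 2.** *Let $f<K/3$. OptBA always satisfies agreement and validity. With probability at least $1-2^{-K}$, all honest agents decide within time $O(K\log^2K)$, using polynomial communication and computation.*

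The proof, in Appendix C, rests on the following lemma.

**Lemma 3.** *If $W\in\mathcal W$ is not live, then $K-3f\le7\gamma K$ and $\varphi_0(\frac23W+\frac13W^*)\le0$.*

*Proof.* More than $K-f-\gamma K$ honest agents have $w_i<\frac12+3\gamma$. Each of them satisfies $1-w_i\ge\frac12-3\gamma+(\frac12-w_i)_+$. Since $\sum_i(1-w_i)=f$,
$$0\le\sum_{i\notin\mathcal H}(1-w_i)+\sum_{i\in\mathcal H}(\tfrac12-w_i)_+\le f-(K-f-\gamma K)(\tfrac12-3\gamma)\le\frac{3f-K}2+\frac72\gamma K .$$
This gives the first claim.

Let $w'$ be the trust vector of the mixture. Then $(\frac23-w_i')_+$ equals $\frac23(\frac12-w_i)_+$ for $i\in\mathcal H$, and $\frac23(1-w_i)$ otherwise. By the display, these terms sum to at most $\frac73\gamma K\le3\gamma K$. ∎

## 6 Agreeing on a policy

**Corollary 1.** *Let $f<K/3$, and let the expected return $J$ have an $L_J$-Lipschitz gradient. Suppose the honest agents hold policy parameters with gradient norm at most $\varepsilon$ and pairwise distance at most $\Delta$. With probability at least $1-K2^{-K}$, they can output one common parameter with gradient norm at most $\varepsilon+L_J\Delta$. This takes time $O(K\log^2K)$ and no further trajectories.*

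*Proof.* We use the common-subset protocol of [19]. Each agent reliably broadcasts its parameter, and one instance of OptBA is run per sender. An agent inputs $1$ when it delivers that sender's parameter. Once $K-f$ instances have decided $1$, it inputs $-1$ to those it has not started.

By time 3, all honest agents have started the instances of honest senders. If one of these inputs is $-1$, then $K-f$ instances have already decided $1$ at some honest agent. By validity and reliable broadcast, all honest agents start those instances by time 5. In either case, all honest agents start every instance within one agreement latency. After a second one, they hold the same list of at least $K-f$ parameters, at least $f+1$ of them honest.

Each agent outputs the listed point around which the smallest ball contains $f+1$ listed points, breaking ties by sender. This ball has radius at most $\Delta$ and contains an honest parameter. Smoothness gives the claim. ∎

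## 7 Conclusion

For any fixed fault fraction in $(0,1/3)$, asynchronous Byzantine agreement against an omniscient adaptive adversary has latency $\tilde\Theta(K)$. The upper bound extends to $K=3f+1$ with an exponentially small probability of not terminating. We leave open whether this probability can be made zero at near-linear latency, and whether the logarithmic factors are needed.

# Appendix

## A Useful Facts

Both facts are standard; see [20] and [14, 15].

**Lemma 4.** *Let $X=\sum_j\xi_jb_j$ be a finite sum with conditionally fair signs $\xi_j$ and predictable Euclidean vectors $b_j$. If $\sum_j\|b_j\|^2\le V$ surely, then $\Pr[\|X\|\ge r]\le2e^{-r^2/(2V)}$.*

*Proof.* Convexity of $u\mapsto\cosh(\lambda\sqrt u)$ gives
$$\mathbb E_\xi\cosh(\lambda\|a+\xi b\|)\le\cosh(\lambda\|a\|)\cosh(\lambda\|b\|)\le\cosh(\lambda\|a\|)\,e^{\lambda^2\|b\|^2/2}.$$
The resulting supermartingale yields $\mathbb E\cosh(\lambda\|X\|)\le e^{\lambda^2V/2}$. Apply Markov's inequality with $\lambda=r/V$. ∎

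**Lemma 5.** *Let $\Phi(\Lambda)$ be the minimum in line 3 of Algorithm 2, attained at $W$. For symmetric $A$ with $\eta\|A\|\le1$,*
$$\Phi(\Lambda+A)\ge\Phi(\Lambda)+\eta\langle W,A\rangle-\eta^2\langle W,A^2\rangle .$$

*Proof.* The moment matrix of independent Bernoulli$(1-f/K)$ variables is a positive definite member of $\mathcal W$. Moving towards it from a singular matrix decreases $\operatorname{tr}(W\ln W)$ with infinite slope, while the other terms are Lipschitz. So $W\succ0$.

By first-order optimality, the objective at any $W'\in\mathcal W$ is at least $\Phi(\Lambda)+D(W',W)$, where
$$D(W',W)=\operatorname{tr}(W'\ln W'-W'\ln W-W'+W).$$
Therefore
$$\Phi(\Lambda+A)-\Phi(\Lambda)\ge\min_{W'\succeq0}\{\eta\langle A,W'\rangle+D(W',W)\}=\operatorname{tr}W-\operatorname{tr}e^{\ln W-\eta A}.$$
The Golden–Thompson inequality bounds the last trace by $\operatorname{tr}(We^{-\eta A})$. Now use $e^{-\eta A}\preceq I-\eta A+\eta^2A^2$. ∎

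## B Proofs for Section 4

### B.1 Main Result

*Proof of Theorem 1.* Agreement and validity are Lemma 6. Since $K-3f\ge3\epsilon K>7\gamma K$, Lemma 3 shows that every matrix in $\mathcal W$ is live. Thus Proposition 1 applies to every block.

Given the past, a block is fast and satisfies (c) with probability at least $1-2e^{-5K}$. By (b) with $W=W^*$, it then contains an unblocked iteration. By Lemma 1, against an adaptive adversary, one of the first $j$ blocks has these properties except with probability $2^K(2e^{-5K})^j\le2^{-Kj}$.

The case $j=1$ gives the high-probability bound. Each block takes time $O(K^2\log^3K)$ at worst, so summing over $j$ gives the expected latency and termination with probability one.

Each iteration has polynomial cost. Indeed, $m(\rho)$ is polynomial in $K$, and line 3 is a convex program that need only be solved to inverse-polynomial accuracy (Lemma 7). ∎

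Our analysis lets agents run forever. By Lemma 6, an agent need not start any iteration beyond the one following its decision, and this bounds the total cost.

### B.2 Technical Lemmas

**Lemma 6 (safety).** *Any sequence of blocks satisfies agreement and validity. If an honest agent decides, every honest agent that completes line 1 of the next iteration has decided by line 2.*

*Proof.* We always have $|\langle w,y\rangle|\le2K/\sigma(K)\le K^3-2$. If all honest agents entering an iteration hold $v$, then $z=K^3v$, so they decide $v$ and keep it. This gives validity.

If one honest agent obtains $z=K^3v$, then all obtain $vz\ge K^3-1$. They therefore leave the iteration holding $v$. ∎

**Lemma 7 (closeness).** *Let $c$ be large enough, and let the minimizer in line 3 be computed to within distance $\nu$. Every honest agent's values of $w$, $z+\langle w,y\rangle$ and $\Lambda+\ell$ are entrywise within $\omega$ of the reference values. Consequently,*
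$$\Lambda_{t+1}=\Lambda_t+\ell_t+E_t\quad\text{with}\quad\sum_{t<M}\max_{W\in\mathcal W}|\langle E_t,W\rangle|\le1.$$

*Proof.* Matrices in $\mathcal W$ have trace $K-f+1\le K$. So the objective in line 3 is $(1/K)$-strongly convex in Frobenius norm. Two such objectives that differ by at most $a$ have minimizers within distance $2\sqrt{Ka}$.

The outputs of lines 1 and 4 are within $\nu$ of the reference values in every iteration, so errors do not compound. If $\varphi$ is common, the local matrices $W$ are thus within $K^{O(1)}\nu^{1/2}$ of $W_t$.

A nonzero $y_i$ or $s_i$ requires an honest endorsement, so then $w_i\ge1/2$ at all honest agents. On such arguments, which are polynomially bounded, the three quantities in the lemma are $K^{O(1)}$-Lipschitz. Their errors are therefore at most $K^{O(1)}\nu^{1/2}$.

In the second block of OptBA, the functions $\varphi$ differ by this amount, and the same argument gives $K^{O(1)}\nu^{1/4}$. For large $c$, both bounds are at most $\omega$.

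Approx-Agree stays within the honest range, so the entries of $E_t$ are at most $\omega$ in absolute value. Finally, $M(K+1)^2\omega\le1$. ∎

We now fix an iteration, write $\sigma_i=\sigma(\rho_i)$, and drop the index $t$ from reference values.

**Lemma 8 (voting).** *Suppose all honest agents complete Vote. Let $n_i$ be the number of signs that $i\in\mathcal H$ ever draws in it.*

1. *Every honest output of Vote includes either $n_i$ or $n_i-1$ votes of $i$.*
2. *$\sum_{i\in\mathcal H}(n_i-1)_+\,\sigma_i^2\le2$.*
3. *The reference values satisfy $\sum_is_i\ge1$, and $y_i=s_i=0$ whenever $w_i<\frac12+\gamma$.*

*Proof.* (1) If $n_i\ge2$, then $K-f$ agents acknowledged vote $n_i-1$. An honest output dominates $K-f$ first reports. These two sets share $K-2f>f$ agents, and hence an honest one. That agent acknowledged the vote before closing, so its report counts it.

(2) Each vote in the sum was acknowledged by at least $K-2f\ge|\mathcal H|/2$ honest agents. Each honest agent acknowledges total energy less than 1.

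(3) Each honest second report dominates at least $K-2f$ honest first reports. By averaging, some honest first report $r$ is dominated by at least $K-2f>f$ honest second reports. An honest output dominates the second reports of all but $f$ agents, so it dominates $r$.

The report $r$ has total energy at least 1, and Approx-Agree preserves common entrywise lower bounds. The last claim follows from the endorsement rule and Lemma 7. ∎

**The filtration.** Regard all honest ranks and signs as sampled in advance and revealed when drawn. Let $T_t$ be the step at which the first honest agent finishes line 1 of iteration $t$. Let $\mathcal F_t$ be generated by the execution up to $T_t$, together with all honest ranks and signs of earlier iterations.

Then $z_t$ and $W_t$ are $\mathcal F_t$-measurable. The honest ranks and signs of iteration $t$ are independent of $\mathcal F_t$, because none has been drawn yet. The conditioning in Proposition 1 is on $\mathcal F_1$.

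*Proof of Proposition 1(a).* By Lemmas 2, 7 and 8, the entries of $\Lambda_t$ are $O(BM)$. So the unpenalized objective in line 3 varies by less than $K^4$ over $\mathcal W$. Hence $\varphi(W_t)\le1$, and $W_t$ is live. Let
$$\mathcal T=\{i\in\mathcal H:w_i\ge\tfrac12+3\gamma\},\qquad V=\sum_{i\in\mathcal T}\sigma_i^2,\qquad k=\lceil1/V\rceil .$$
All honest agents endorse all members of $\mathcal T$, and $k\le m(\rho_i)$ for $i\in\mathcal T$.

Count time from the moment all honest agents have entered Vote. Until an honest agent closes, each member of $\mathcal T$ gets one more vote accepted and acknowledged by all honest agents every 4 time units. Since $kV\ge1$, some honest agent closes by time $4k$. By reliable broadcast, all honest agents then close and complete step 4 within constant time. The iteration thus takes time $O(\log K+1/V)$.

Let $D$ be the least $j\ge1$ such that at least $\gamma j/2$ members of $\mathcal T$ have rank at most $j$. Since $|\mathcal T|\ge\gamma K$, we have $D\le K$, and a Chernoff bound gives $\Pr[D>j\mid\mathcal F_t]\le e^{-\gamma j/8}$. Also $V\ge\frac{\gamma D}2\sigma(D)^2$, so
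$$1/V=O(h^2G_t),\qquad G_t:=\min\{D,\ D^3/h^2\}.$$
As $G_t\le K$, the worst-case bound follows.

For $\lambda=\gamma/16$,
$$\mathbb E[e^{\lambda G_t}\mid\mathcal F_t]\le1+\lambda h^{-2}\,\mathbb E[D^3e^{\lambda D}\mid\mathcal F_t]=1+O(h^{-2}).$$
The variable $G_t$ is $\mathcal F_{t+1}$-measurable. Markov's inequality therefore gives $\lambda\sum_tG_t\le O(M/h^2)+5K$, except with probability $e^{-5K}$. The block then takes time $O(M\log K+Kh^2)=O(K\log^2K)$. ∎

*Proof of Proposition 1(b).* Consider a blocked iteration. By Lemma 8, Lemma 2 applies, and $1\le\theta N\le B$. Lemma 5 and the choice of $\eta$ give
$$\Phi(\Lambda_t+\theta L)-\Phi(\Lambda_t)\ge\eta\theta\langle W_t,L\rangle\Big(1-\frac{12\eta\theta N}\gamma\Big)\ge\frac{\eta\gamma\theta N}8 .$$
Since $W_{00}=1$ on $\mathcal W$, the remaining term of $\ell_t$ lowers $\Phi$ by exactly $\eta\gamma\theta N/16$. Summing over $t$ and using Lemma 7,
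$$\Phi(\hat\Lambda)\ge\Phi(0)+\eta\gamma M/16-\eta .$$
The function $\operatorname{tr}(W\ln W)$ varies by at most $K\ln(K+1)$ over $\mathcal W$. So for every $W\in\mathcal W$ with $\varphi(W)\le0$,
$$\langle\hat\Lambda,W\rangle\ge\frac{\gamma M}{16}-1-\frac{K\ln(K+1)}\eta\ge\frac{\gamma M}{32}-1>1.\qquad∎$$

*Proof of Proposition 1(c).* Condition on $\mathcal F_t$. Below, $C$ denotes absolute constants. We will choose an integer $q\ge3$, and we require $3q\delta\le1$.

**Step 1: too many small ranks are unlikely.** Let
$$u=\max_{0\le j\le K}\big(|\{i\in\mathcal H:\rho_i\le j\}|-qj\big)\ge0,$$
and let $U$ consist of $u$ honest agents of smallest rank. Binomial moment generating functions give
$$\mathbb E[e^u\mathbf 1_{u\ge1}]\le\sum_{j\ge1}e^{(2-q)j}\le Ce^{-q}.\tag{1}$$
Put $\mathcal H_+=\{i\in\mathcal H:w_i\ge\frac12+\gamma\}$ and $I=\mathcal H_+\setminus U$. For every $j$, at most $qj$ members of $I$ have rank at most $j$. Since $\sigma$ is decreasing,
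$$\sum_{i\in I}\sigma_i\le q\sum_{j\le K}\sigma(j)\le3q\delta.\tag{2}$$

**Step 2: fair votes give a martingale.** For $i\in\mathcal H_+$, choose vectors $a_i$ with
$$\langle a_i,a_j\rangle=(1+\gamma)\frac{\Gamma_{ij}}{w_iw_j}+\gamma\mathbf 1_{i=j}.$$
Then $\|a_i\|^2=1-\beta_i\le1$. For $S\subseteq\mathcal H_+$, define
$$Q_S(x,e)=\Big\|\sum_{i\in S}x_ia_i\Big\|^2-\Big(\sum_{i\in S}x_i\Big)^2-2x_0\sum_{i\in S}x_i+\sum_{i\in S}\beta_ie_i .$$
Expanding $L$ and using Lemma 8(3) gives $\langle W^*,L\rangle=Q_{\mathcal H_+}(x,e)$.

For $i\in I$, define $x_i^*,e_i^*$ like $x_i,e_i$, but from all signs of this iteration that $i$ draws before $T_{t+1}$. Keep $x_0^*=x_0$, and put
$$Q^*=Q_I(x^*,e^*),\qquad Z=1+\Big\|\sum_{i\in I}x_i^*(a_i,1)\Big\|^2 .$$
Condition also on the ranks, and reveal the signs in the order drawn. A sign of agent $i$ changes $x_i^*$ by $\pm\kappa\sigma_i$ and $e_i^*$ by $\kappa^2\sigma_i^2$. The expected change in $Q^*$ is $\kappa^2\sigma_i^2(\|a_i\|^2-1+\beta_i)=0$. The number of signs is bounded, so $\mathbb EQ^*=0$.

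By Lemma 8(2) and (2), $\sum_{i\in I}e_i^*\le3$. Lemma 4 with $V=6$ then gives $\mathbb Ee^{Z/C}\le2$, conditionally on the ranks. Since $|x_0|\le1$, we also have $|Q^*|\le4Z$.

**Step 3: comparison with the actual loss.** Some honest agent completes Vote before $T_{t+1}$. By Lemma 8(1), agent $i$ has therefore drawn $n_i$ or $n_i-1$ signs by then. The reference values $y_i,s_i$ lie between the values given by these two counts. So for $i\in I$, both $|x_i-x_i^*|$ and $|e_i-e_i^*|$ are at most $\sigma_i$. By (2),
$$|Q_I(x,e)-Q^*|\le Cq\delta Z,\qquad\Big\|\sum_{i\in I}x_ia_i\Big\|^2\le CZ .$$
We have $\langle W^*,\ell_t\rangle=\theta Q_{\mathcal H_+}(x,e)-\gamma\theta N/16$ and $\theta N\ge1$. There are three cases.

- If $u=0$ and $\theta=1$, then $\theta Q_{\mathcal H_+}\le Q^*+Cq\delta Z$.
- If $u=0$ and $\theta<1$, then $\theta Q_{\mathcal H_+}\le Q^*+CZ$ and $\theta N=B$.
- If $u\ge1$, apply Cauchy–Schwarz to the agents in $U$, and use $-b^2-2x_0b\le x_0^2$. This gives $\theta Q_{\mathcal H_+}\le CZ+\theta(2u\|x\|^2+N)\le Q^*+C(Z+Bu)$.

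In all cases $\langle W^*,\ell_t\rangle\le Y_t-\gamma/16$, where
$$Y_t=Q^*+Cq\delta Z+\Big(CZ-\frac{\gamma(B-1)}{16}\Big)_++C(Z+Bu)\mathbf 1_{u\ge1}$$
is $\mathcal F_{t+1}$-measurable.

**Step 4: concentration.** By (1), Step 2 and the inequality $(a-b)_+\le a^2/(4b)$ for $b>0$,
$$\mathbb E[Y_t\mid\mathcal F_t]\le C\Big(q\delta+\frac1{\gamma B}+Be^{-q}\Big).$$
Choose $B$ large, then $q$ large, then $\delta$ small, so that this is at most $\gamma/64$.

Since $|Y_t|\le C(Z+Bu)$, we also have $\mathbb E[e^{|Y_t|/(CB)}\mid\mathcal F_t]\le C$. The inequality $e^a\le1+a+a^2e^{|a|}$ now gives, for all sufficiently small constants $\lambda>0$,
$$\mathbb E[e^{\lambda Y_t}\mid\mathcal F_t]\le\exp(\lambda\gamma/64+CB^2\lambda^2).$$
Hence $\Pr[\sum_tY_t\ge\gamma M/32]\le e^{-\Omega(M)}\le e^{-5K}$ for large $K$. Outside this event, Lemma 7 gives $\langle\hat\Lambda,W^*\rangle\le-\gamma M/32+1<0$. ∎

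## C Proofs for Section 5

*Proof of Theorem 2.* Agreement and validity are Lemma 6, and the cost per iteration is as in Theorem 1.

**First block.** A matrix with uniform trust $1-f/K>2/3$ satisfies $\varphi_0\le0$. If $\varphi_0(W)\le1$, then at most $(0.03K+1)/0.13\le K/3$ agents have $w_i<0.53$. At least $K/3$ honest agents remain, so $W$ is live. Thus Proposition 1 applies.

Except with probability $2e^{-5K}$, the block takes time $O(K\log^2K)$ and its reference output satisfies $\langle\hat\Lambda,W^*\rangle<0$. If one of its iterations is unblocked, we are done. Otherwise, part (b) gives
$$\langle\hat\Lambda,W'\rangle>1\quad\text{for all }W'\in\mathcal W\text{ with }\varphi_0(W')\le0.\tag{3}$$

**Second block.** Its reference function is $\varphi=\langle\hat\Lambda,\cdot\rangle$, and $\varphi(W^*)<0$. Suppose some $W\in\mathcal W$ with $\varphi(W)\le1$ is not live. By Lemma 3, the matrix $W'=\frac23W+\frac13W^*$ has $\varphi_0(W')\le0$. By linearity, $\langle\hat\Lambda,W'\rangle<1$, which contradicts (3). So Proposition 1 applies again.

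Except with probability $2e^{-5K}$, the second block takes time $O(K\log^2K)$ and satisfies (c). Since $\varphi(W^*)\le0$, part (b) then forces an unblocked iteration. All honest agents decide after one further call of Approx-Agree.

The failure probability against a static adversary is at most $4e^{-5K}$. By Lemma 1, it is at most $2^K\cdot4e^{-5K}\le2^{-K}$ against an adaptive adversary. ∎
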